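# Maximin Designs for Testing Degree via Parseval's Identity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Malyutov proved that a product of Chebyshev designs on the cube maximizes the minimal power of the $F$-test for the terms of the highest degree, or of the two highest degrees, in multinomial regression. We derive his theorem, including the covariance formulas, from one application of Parseval's identity over the roots of unity. The proof needs no preliminary univariate theory, no equivalence theorem and no game theory. We also prove his companion theorems for the ball and the torus without these tools.

**Keywords**: maximin design, multinomial regression, non-centrality parameter, roots of unity.

## 1 Introduction.

In the response surface strategy of Box and Wilson [1], a polynomial of low degree is kept until the data show it to be inadequate. A design used for this check should be sensitive to every combination of the omitted terms. Malyutov [8] constructed the designs that are best against the least favorable combination.

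Our aim is a simpler proof of his main result, the theorem for the cube. It is given in section 2 and includes the univariate case. Sections 3 and 4 treat the ball and the torus, and section 2 does not depend on them.

We first state the problem. A response $\eta(x)=\theta^Tf(x)$ is observed on a compact set $X$ with independent normal errors, whose common variance we take to be 1. A *design* $\epsilon$ is a probability measure on $X$. Its information matrix is the matrix of the quadratic form $\theta\mapsto\int\eta^2d\epsilon$. The inverse $D(\epsilon)$ is the normalized covariance matrix of the least squares estimates.

For a subvector $\theta_{(1)}$ with covariance block $D_1(\epsilon)$, the power of the $F$-test of $\theta_{(1)}=0$ increases with the non-centrality parameter

$$\Delta(\epsilon,\theta_{(1)})=\min\int\eta^2d\epsilon=\theta_{(1)}^TD_1^{-1}(\epsilon)\,\theta_{(1)},\tag{1}$$

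where the minimum is over the remaining coefficients (see [9], Chapter 3). If $\theta_{(1)}$ is not estimable, this minimum is a degenerate quadratic form, and we put $\det D_1=\infty$. A design is *maximin* if it maximizes

$$\Phi(\epsilon)=\min_{\|\theta_{(1)}\|=1}\Delta(\epsilon,\theta_{(1)})=\inf\Big\{\int\eta^2d\epsilon:\ \|\theta_{(1)}\|=1\Big\}.$$

On the cube and the ball the model is $\eta(x)=\sum_{|\nu|\le d}\theta_\nu x^\nu$, where $x^\nu=\prod_{j=1}^n x_j^{\nu_j}$ and $|\nu|=\sum|\nu_j|$. We test whether degree $d-k\ge0$ suffices, with $k=1$ or $2$. Thus $\theta_{(1)}$ consists of the $\theta_\nu$ with $|\nu|>d-k$.

The theorem for the cube dates from the 1970s (see the history in [8]). Its proof in [8] carries orthogonality relations from trigonometric functions to Chebyshev polynomials and then to their products. It next finds the least squares residual of each tested monomial, and finally uses an equivalence theorem to exhibit a saddle pair.

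We know of no other proof of the whole theorem. Parts of it can be approached through later work on product measures: designs obtained from canonical moments [7], zeros of inverse moment matrices [3], and variance bounds in terms of the leading coefficients [2]. These routes again require the orthogonal polynomials of the marginal design and their norms.

We instead read the tested coefficients directly from the Fourier expansion of $\eta$. The multivariate substitution that does this was used by Visser [11] for a uniform norm inequality. Its univariate form, and the parity argument that allows $k=2$, also appear in [8]. Bounding all competing designs by a single Chebyshev polynomial is the easy half of a familiar duality, compare [10].

## 2 Multinomial regression on a cube.

Let $X=[-1,1]^n$. Let $\zeta_d$ give weight $1/(2d)$ to each of $\pm1$ and weight $1/d$ to each of $\cos(\pi r/d)$, $r=1,\dots,d-1$. Its $n$-fold product is $\zeta_d^n$. We use the norm

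$$\|\theta_{(1)}\|^2=\sum_{|\nu|=d}\theta_\nu^2+a\sum_{|\nu|=d-1}\theta_\nu^2,\qquad 0<a\le2,$$

with the second sum omitted if $k=1$. The Euclidean norm is the case $a=1$. Writing $\nu_+$ for the number of nonzero entries of $\nu$, put

$$w_\nu=\begin{cases}4^{1-d}&\text{if }x^\nu=x_j^d\text{ for some }j,\\ 2^{\nu_+}4^{-|\nu|}&\text{otherwise.}\end{cases}$$

Recall that the Chebyshev polynomial $T_b$, defined by $T_b(\cos t)=\cos bt$, equals $2^{b-1}x^b$ plus terms of degree at most $b-2$ when $b\ge1$.

**Theorem 2.1** ([8], Theorem 4.1).

(1) *The design $\zeta_d^n$ is maximin, with $\Phi(\zeta_d^n)=4^{1-d}$. Its support contains the support of every maximin design.*

(2) *The matrix $D_1(\zeta_d^n)$ is diagonal, with entries $\operatorname{Var}\hat\theta_\nu=1/w_\nu$.*

(3) *Let $d=2$, $k=1$ and $\eta=\theta_0+\sum\theta_ix_i+\sum_{i\le j}\theta_{ij}x_ix_j$. Under $\zeta_2^n$ we have $D_1=4I$, $\Delta=\|\theta_{(1)}\|^2/4$ and $\operatorname{Var}\hat\theta_0=n+1$. The only correlated pairs of estimates are $(\hat\theta_0,\hat\theta_{ii})$. No design gives a smaller determinant to the covariance block of $(\theta_0,\theta_{11},\dots,\theta_{nn})$.*

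**Remarks**

(1) The formula printed for the variances in [8] gives their reciprocals $w_\nu$. Statement (3) there shows that this is a misprint.

(2) The case $n=1$ is Theorem 3.2 of [8].

(3) For the Euclidean norm, the proof also covers the degenerate case $d=1$, $k=2$.

**Proof.** Let $z_1,\dots,z_n$ be independent and uniform on the $2d$-th roots of unity. The point with coordinates $x_j=(z_j+z_j^{-1})/2$ has distribution $\zeta_d^n$. Substitute these expressions in $\eta$ and expand formally:

$$\eta=\sum_{m\in\mathbf Z^n,\ |m|\le d}c_mz^m.$$

By the binomial theorem, $x^\nu$ contributes $2^{-|\nu|}z^m$ for each of the $2^{\nu_+}$ vectors $m=(\pm\nu_1,\dots,\pm\nu_n)$. All its other terms have $|m|\le|\nu|-2\le d-2$. Therefore

$$c_{(\pm\nu_1,\dots,\pm\nu_n)}=2^{-|\nu|}\theta_\nu\qquad\text{whenever }|\nu|\ge d-1.$$

The mean of $z_j^l$ is 1 if $2d$ divides $l$, and 0 otherwise. So the functions $z^m$, $|m|\le d$, are orthonormal, apart from the coincidences $z_j^d=z_j^{-d}$. Each such pair merges into one term, whose coefficient is $2^{1-d}$ times that of $x_j^d$. Parseval's identity now gives

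$$\boxed{\ \int\eta^2d\zeta_d^n=\sum_{d-k<|\nu|\le d}w_\nu\theta_\nu^2+\sum_{|m|\le d-k}c_m^2.\ }\tag{2}$$

*Statement (1).* If $|\nu|=d$ and $x^\nu$ is not a pure power, then $\nu_+\ge2$. Hence $w_\nu\ge4^{1-d}$ for all $|\nu|=d$. If $k=2$ and $|\nu|=d-1$, then $\nu_+\ge1$, so $w_\nu\ge a\,4^{1-d}$. By (2), $\Phi(\zeta_d^n)\ge4^{1-d}$.

On the other hand, $\eta=2^{1-d}T_d(x_j)$ has $\|\theta_{(1)}\|=1$, so every design satisfies

$$\Phi(\epsilon)\le4^{1-d}\int T_d^2(x_j)\,d\epsilon\le4^{1-d}.$$

Thus $\zeta_d^n$ is maximin. Any maximin design must have $T_d^2(x_j)=1$ on its support for every $j$, and these equations define the support of $\zeta_d^n$.

*Statement (2).* The coefficient $c_m$ does not depend on the signs of the $m_j$, and $z_j^b+z_j^{-b}=2T_b(x_j)$. Hence $\sum_{|m|\le d-k}c_mz^m$ is a polynomial in $x$ of degree at most $d-k$. Subtracting it from $\eta$ preserves $\theta_{(1)}$ and removes the last sum in (2). So $\Delta(\zeta_d^n,\theta_{(1)})=\sum w_\nu\theta_\nu^2$, which by (1) means that $D_1^{-1}=\operatorname{diag}(w_\nu)$.

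*Statement (3).* Identity (2), taken with $d=k=2$, reads

$$\int\eta^2d\zeta_2^n=c_0^2+\frac12\sum_i\theta_i^2+\frac14\sum_{i\le j}\theta_{ij}^2,\qquad c_0=\theta_0+\frac12\sum_i\theta_{ii}.$$

Thus $\hat c_0,\hat\theta_i,\hat\theta_{ij}$ are uncorrelated, with variances $1,2,4$. It follows that $\hat\theta_0=\hat c_0-\frac12\sum\hat\theta_{ii}$ has variance $n+1$, has covariance $-2$ with each $\hat\theta_{ii}$, and is uncorrelated with the other coefficient estimates.

Replacing $\theta_0$ by $c_0$ does not change the determinant in question, so under $\zeta_2^n$ it equals $4^n$. The regressors of $c_0$ and $\theta_{ii}$ are now $1$ and $x_i^2-\frac12\in[-\frac12,\frac12]$. By (1), for any design the diagonal entries of the inverse covariance block are at most $1,\frac14,\dots,\frac14$. By Hadamard's inequality its determinant is at most their product $4^{-n}$. ∎

## 3 Multinomial regression on a ball.

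Put $s=\sum x_j^2$ and $X=\{s\le1\}$. Let $\|\theta_{(1)}\|$ be any norm taking equal values for $\eta(x)$ and $\eta(ux)$ whenever $u$ is orthogonal. Averaging over rotations and counting zeros of a polynomial in $s$ are classical devices [6], [5], also used in [8]. A dilation replaces the minimax strategy and the equivalence theorem used there.

**Theorem 3.1** ([8], Theorem 5.1).

(1) *All maximin designs are carried by one family of spheres centered at the origin, which includes the unit sphere. It consists of $(d+1)/2$ spheres for odd $d$, and of $d/2$ spheres and the origin for even $d$.*

(2) *A suitable mixture of the uniform distributions on these spheres is maximin. So is every design sharing its moments up to order $2d$.*

**Proof.** As an infimum of weakly continuous linear functionals, $\Phi$ is concave and attains its maximum. The maximum is positive, since the uniform distribution on $X$ has a nonsingular information matrix.

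Let $\epsilon$ be maximin, and let $\bar\epsilon$ be its average over the orthogonal group. For $\|\theta_{(1)}\|=1$,

$$\int\eta^2d\bar\epsilon=\iint\eta^2(ux)\,d\epsilon(x)\,du\ge\Phi(\epsilon).$$

So $\bar\epsilon$ is maximin too. Since $\Phi$ depends only on moments up to order $2d$, statement (2) will follow from statement (1).

Let $\epsilon_t$ be the image of $\bar\epsilon$ in $\mathbf R^n$ under $x\mapsto tx$, $t>1$. Let $h_j$ be the homogeneous part of $\eta$ of degree $j$, identified with its coefficient vector. Even and odd polynomials are orthogonal under $\bar\epsilon$ and $\epsilon_t$, so the minimization in (1) splits by parity:

$$\Delta(\epsilon_t,\theta_{(1)})=\sum_{j=d-k+1}^{d}t^{2j}\Delta(\bar\epsilon,h_j)\ge t^2\Delta(\bar\epsilon,\theta_{(1)}).$$

Hence no design on $X$ shares the moments of $\epsilon_t$ up to order $2d$. In particular, $\epsilon_t$ is never supported in $X$, so the support of $\epsilon$ meets the unit sphere.

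The moments up to order $2d$ of an invariant probability measure are determined by the mean of $(s,\dots,s^d)$. For invariant designs on $X$ these means fill the convex hull $K$ of the curve $(s,\dots,s^d)$, $0\le s\le1$. The mean under $\epsilon_t$ lies outside $K$ and tends to the mean under $\epsilon$ as $t\downarrow1$. The latter is therefore a boundary point of $K$. A supporting hyperplane there gives a nonzero polynomial $P$ of degree at most $d$, with $P\ge0$ on $[0,1]$ and $\int P(s)\,d\epsilon=0$.

Thus $s$ takes finitely many values on the support of $\epsilon$. Let the positive ones be $1=s_0>\dots>s_q$. Put $c=1$ if the origin is in the support, and $c=0$ otherwise. Zeros of $P$ in $(0,1)$ are multiple, so $2q+c+1\le d$. If this inequality were strict, the polynomial

$$x_1^{d-2q-2}\prod_{i=0}^q(s-s_i)$$

of degree $d$ would vanish on the support, forcing $\Phi(\epsilon)=0$. Hence $2q+c+1=d$, which is the stated count.

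Finally, the average of two maximin designs is maximin and obeys the same count. So the two designs use the same spheres. ∎

## 4 Trigonometric regression on a torus.

On $X=(\mathbf R/2\pi\mathbf Z)^n$ consider

$$\eta(t)=\frac{a_0}{\sqrt2}+\sum_{0<|\nu|\le d}\big[a_\nu\cos(\nu^Tt)+b_\nu\sin(\nu^Tt)\big],\qquad \nu_j\ge0.$$

Let $\theta_{(1)}$ consist of the pairs $a_\nu,b_\nu$ with $\nu$ in a nonempty set $A$, and take the Euclidean norm. Let $\rho$ be the product of uniform designs on $N_j\ge2d+1$ equally spaced points, $j=1,\dots,n$. The trace argument below is a standard one for orthogonal designs, compare [4].

**Theorem 4.1** ([8], Theorem 6.1). *The design $\rho$ is maximin, has $D(\rho)=2I$, and minimizes $\det D_1$.*

**Proof.** The frequencies $0,\pm\nu$ are distinct modulo $(N_1,\dots,N_n)$. Parseval's identity gives

$$\int\eta^2d\rho=\frac12\Big[a_0^2+\sum(a_\nu^2+b_\nu^2)\Big],$$

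that is, $D(\rho)=2I$. For any design under which $\theta_{(1)}$ is estimable, (1) gives

$$\operatorname{tr}D_1^{-1}(\epsilon)\le\sum_{\nu\in A}\int\big[\cos^2(\nu^Tt)+\sin^2(\nu^Tt)\big]d\epsilon=|A|.$$

The $2|A|$ eigenvalues of $D_1^{-1}(\epsilon)$ thus have arithmetic mean at most $1/2$. Their minimum and their geometric mean are then also at most $1/2$, and $\rho$ attains both bounds. ∎
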